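# Convergence of the weights of many training images in Markov generative models, for spin flips and for diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Markov generative model is built on $A$ training images of $N$ pixels, its exact backward dynamics, started from pure noise at time $t$, returns these images with weights that tend to $1/A$ for large $t$. We determine how large $t$ must be when the images are independent samples from a population and $N,A\to\infty$. For independent pixels obeying a tail condition and $\ln A\ll N$, we prove that the total-variation error is that of an explicit product distribution, obtained by raising the propagator to the freezing exponent of a Random Energy Model. There are two main applications. (i) For the spin-flip dynamics and independent spins of fixed magnetization $0<|m|<1$, the error vanishes at all times if $\ln A\ll\sqrt N$, whereas a time of order $\ln N$ is needed if $\sqrt N\ll\ln A\ll N$. (ii) For the Ornstein–Uhlenbeck dynamics of rate $\omega$ and $\ln A\ll\sqrt N$, the required time is $\frac1{2\omega}\ln\ln A+O(1)$ for weakly correlated populations whose squared norm obeys a central limit theorem. For centered non-white Gaussian populations with covariance eigenvalues of order one, this time peaks when $\ln A$ is of order $\sqrt N$, and the error can be non-monotonic in $t$.

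## I. Introduction

Markov generative models produce an image by drawing pure noise and reversing a noising dynamics of duration $t$. Monthus [1] has expressed the error due to the finiteness of $t$ through the relaxation rates $e_\alpha$ and the left eigenvectors $l_\alpha$ of the single-pixel generator. If the model is built on $A$ training images $X^1,\dots,X^A$ of $N$ pixels, the exact backward dynamics returns one of them, so the error lies entirely in their weights $\pi_a$. For $t\to\infty$ at fixed $N$ and $A$, Eq. 63 of [1] gives

$$A\pi_a\simeq 1-e^{-2te_1}\sum_{n=1}^N\hat m_n\,[\,l_1(X^a_n)-\hat m_n],\qquad \hat m_n=\frac1A\sum_{b=1}^A l_1(X^b_n).\tag{1}$$

Here we ask the following question: how does the time needed to equalize the weights depend on the number of training images? We draw the images independently from a population $P$, write $\mathbb E$ for the average over this draw, fix $\delta\in\,]0,1[$, and study

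$$D(t)=\frac12\sum_{a=1}^A\Big|\pi_a-\frac1A\Big|,\qquad t_{eq}=\sup\{t>0:\ \mathbb E D(t)\ge\delta\}\tag{2}$$

as $N,A\to\infty$, with $\sup\emptyset=0$. The table gives $e_1t_{eq}$, up to bounded terms, in three cases solved below.

| | $\ln A\ll N^{1/2}$ | $N^{1/2}\ll\ln A\le N^{3/4}$ | $N^{3/4}\le\ln A\ll N$ |
|---|---|---|---|
| Spin flips, i.i.d. magnetized spins (section V A) | $0$ | $\frac14\ln N$ | $\frac14\ln N$ |
| I.i.d. pixels on which $l_1$ has non-zero mean and at least three values (hypotheses of section III F) | $\frac12\ln\ln A$ | $\frac14\ln N$ | $\frac14\ln N$ |
| Ornstein–Uhlenbeck, centered non-white Gaussian images with eigenvalues of order one (section VI C) | $\frac12\ln\ln A$ | $\frac12\ln\frac N{\ln A}$ | $\frac18\ln N$ |

The scale $\ln\ln A$ comes from a bias against large values of $\sum_n l_1^2(X_n^a)$, which is absent from Eq. 1.

Existing bounds on the initialization error do not reach this scale. Comparing the forward solution with pure noise gives an error $O(\sqrt N e^{-te_1})$ [2]. The contraction estimates for the backward dynamics either require a regular data density [3] or leave the weights of separated modes uncontrolled [4].

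The closest earlier ideas come from three sources. First, the sum over the training images at one fixed query point is a Random Energy Model [5], studied for $\ln A\propto N$ in [6,7]. Our exponent $\theta$ is the replica-symmetry-breaking parameter of [7]. Second, in lossy compression, the histogram of the word selected from a random codebook converges to a tilted "favorite type" [8,9], the analog of our Eq. 14. Third, nearest-neighbor rules in high dimension favor central points [10], and the measures of Voronoi cells concentrate as the dimension grows [11]. Computing $D$ requires finer information: the individual weights for a given data set, after averaging over the noise, with enough precision to detect tilts of order $N^{-1/2}$ per pixel.

Section II gives a general criterion for computing these weights. It is verified for independent pixels in section III and for weakly correlated pixels in section IV. Sections V and VI contain the applications to spin flips and to diffusions, and section VII concludes.

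## II. General criterion for the weights of the training images

### A. Notations

The pixels evolve independently with a generator $w$ satisfying detailed balance with respect to $p_*$, and $P_*=p_*^{\otimes N}$. We write $x$ for an image, $y$ for a noise configuration, and $\rho=e^{-te_1}$. The density of the forward propagator with respect to $P_*$ is

$$K(x,y)=\prod_{n=1}^Nk(x_n,y_n),\qquad k(x_n,y_n)=1+\sum_{\alpha\ge1}e^{-te_\alpha}l_\alpha(x_n)l_\alpha(y_n)>0,\tag{3}$$

where the $l_\alpha$ are orthonormal for $p_*$. The weights are [1]

$$\pi_a=\int P_*(dy)\,\frac{K(X^a,y)}{\sum_{b=1}^AK(X^b,y)}.\tag{4}$$

Brackets $\langle\cdot\rangle$ denote averages over independent variables $x,x'$ of law $P$ and $y,y'$ of law $P_*$. Limits are taken along arbitrary sequences $(P,A,t)$ indexed by $N$, with $A\to\infty$. The results are therefore uniform in $t$ over the stated ranges, and the proofs may pass to subsequences. The letters $c,C$ denote positive constants, $\sim$ means that the ratio tends to one, and $\asymp$ means that it stays between two constants.

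### B. The backward propagator as the selection of a maximum

Choose $\theta\in\,]0,1]$ and a function $\Gamma(y)$ such that $Q$ below is a probability measure:

$$I(x,y)=\theta\ln K(x,y)-\Gamma(y),\qquad Q=e^{I}\,P\otimes P_*,\qquad \Psi(x)=\int e^{I(x,y)}P_*(dy).\tag{5}$$

Let $G_a$ be independent standard Gumbel variables. By the classical Gumbel representation [12], the fraction in Eq. 4 is the probability that $V_a=I(X^a,y)+\theta G_a$ is the largest of $V_1,\dots,V_A$. At fixed $(x,y)$,

$$\text{Prob}(I+\theta G>v)=e^{I-v}\phi(I-v),\qquad \phi(z)=e^{-z}\big[1-\exp(-e^{z/\theta})\big].\tag{6}$$

The function $\phi$ is log-concave, because $1-\exp(-e^z)$ is the distribution function of a log-concave density. It satisfies

$$\tfrac12\bar\phi\le\phi\le\bar\phi\le1,\qquad \bar\phi(z)=\min\big(e^{-z},e^{z(1-\theta)/\theta}\big).\tag{7}$$

For $\theta=1$ it is decreasing, with $\phi(-\infty)=1$. Given $\kappa>0$, we define for $\tau>0$

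$$v_\tau=\ln(A\kappa/\tau),\qquad \phi_\tau(x,y)=\phi\big(I(x,y)-v_\tau\big).\tag{8}$$

### C. Conditions under which the weight of an image depends on this image only

**Lemma 1.** Suppose that $\kappa=\kappa_N$ can be chosen so that, for each fixed $\tau>0$:

(a) $\kappa^{-1}\int e^I\phi_\tau\,P(dx)\to1$ in $L^1(P_*)$;

(b) $\kappa^{-1}E_Q[\phi_\tau|x]\to1$ in $Q$-probability;

(c) the kernel $U(y,y')=\int e^{I(x,y)+I(x,y')}P(dx)$ satisfies $\langle U^2\rangle=o(A\kappa^4)$.

Then

$$\mathbb E\sum_{a=1}^A\Big|\pi_a-\frac{\Psi(X^a)}A\Big|\to0.\tag{9}$$

*Proof.* Let $f_\tau=\frac{\tau}{A\kappa}e^I\phi_\tau$ be the probability of exceeding $v_\tau$, and set $f_0=0$. By (a), $r_\tau(y)=A\int f_\tau P(dx)$ tends to $\tau$ in $L^1(P_*)$. Condition (a) also shows that the non-negative variable in (b) has a mean tending to one, so (b) holds in $L^1(Q)$. Equivalently, $A\int f_\tau P_*(dy)-\tau\Psi\to0$ in $L^1(P)$.

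Fix a finite grid $0=\tau_0<\tau_1<\cdots<\tau_M$. Image 1 is selected if $v_{\tau_j}<V_1\le v_{\tau_{j-1}}$ and all the other $V_b$ are at most $v_{\tau_j}$. Hence

$$A\pi_1\ge\sum_{j=1}^MA\int(f_{\tau_j}-f_{\tau_{j-1}})(X^1,y)\,F_{\tau_j}(y)\,P_*(dy),\qquad F_\tau(y)=\prod_{b=2}^A\big[1-f_\tau(X^b,y)\big].\tag{10}$$

Consider one term, with $\tau=\tau_j$, and set

$$\chi(y,y')=\int f_\tau(x,y)f_\tau(x,y')P(dx)\le\Big(\frac{\tau}{A\kappa}\Big)^2U(y,y').$$

With $u=r_\tau(y)/A$ and $u'=r_\tau(y')/A$,

$$\text{Cov}\big(F_\tau(y),F_\tau(y')\big)=(1-u-u'+\chi)^{A-1}-[(1-u)(1-u')]^{A-1}\le A\chi .$$

Since $F_\tau$ is independent of $X^1$, replacing it by $\mathbb EF_\tau$ changes the term by a variable whose second moment is at most $A^3\langle\chi^2\rangle$. This tends to zero by (c).

Next, $\mathbb EF_\tau=(1-r_\tau/A)^{A-1}$ tends to $e^{-\tau}$ in $P_*$-probability. Replacing it by $e^{-\tau}$ costs at most $\langle r_\tau|\mathbb EF_\tau-e^{-\tau}|\rangle\to0$ in $L^1$. Up to an error vanishing in $L^1$, the right-hand side of Eq. 10 is therefore

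$$\Psi(X^1)\sum_{j=1}^M(\tau_j-\tau_{j-1})e^{-\tau_j}.$$

The Riemann sum can be made arbitrarily close to one, so $\mathbb E(\Psi(X^1)-A\pi_1)_+\to0$. Both $\Psi(X^1)$ and $A\pi_1$ have mean one, and Eq. 9 follows by exchangeability. ∎

Since $D=1-\frac1A\sum_a\min(A\pi_a,1)$, Eq. 9 and the law of large numbers for bounded variables imply

$$\mathbb E|D-d|\to0,\qquad d\equiv\tfrac12\langle|\Psi-1|\rangle=1-\langle\min(\Psi,1)\rangle.\tag{11}$$

### D. Gaussian averages of $\phi$, uniformly in $\theta$

Under $Q$, the variable $I$ will be approximately Gaussian with mean $L$ and variance $s^2$. The exponent $\theta$ will be fixed by the freezing condition

$$\text{either}\quad L=\ln A,\qquad\text{or}\quad\theta=1\ \text{ and }\ L\le\ln A.\tag{12}$$

**Lemma 2.** Assume Eq. 12 and $s\to\infty$. Set $\kappa=E\phi(L-\ln A+sZ)$, with $Z$ standard Gaussian. Then $c/s\le\kappa\le1$. Moreover, let $\xi$ be a Gaussian vector of dimension $j\in\{1,2\}$, with means $L+o(s)$ and covariance matrix $s^2(\mathbb 1+o(1))$. Then $E\prod_{i\le j}\phi(\xi_i-v_\tau)\sim\kappa^j$ for each fixed $\tau$.

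*Proof.* Put $\kappa_0=\min\big(1,\frac1{(1-\theta)s}\big)\ge1/s$. Since $\int\bar\phi=1/(1-\theta)$, Eq. 7 gives $E\phi(a+s'Z)\le\kappa_0$ for all $a$ and all $s'\ge s$. In both cases of Eq. 12,

$$\kappa\ge E\phi(sZ)\ge\frac cs\int_{-s}^s\bar\phi\ge c'\kappa_0 .$$

In particular $v_\tau=\ln A+O(\ln s)$. The density of $(\xi_i-v_\tau)_{i\le j}$ thus differs from that of $\mathcal N(L-\ln A,s^2)^{\otimes j}$ by at most $o(1)$ times the density of $\mathcal N(L-\ln A,2s^2)^{\otimes j}$. The resulting error is $o(\kappa_0^j)=o(\kappa^j)$. ∎

To reach the Gaussian case we combine the change of measure with a normal approximation, in the manner of Bahadur and Ranga Rao [13]. We use the following form of the Berry–Esseen theorem [14]. If a sum of independent centered vectors $\zeta_n\in\mathbb R^j$ has an invertible covariance $M$, then the probabilities of any convex set under this sum and under $\mathcal N(0,M)$ differ by at most

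$$C_j\sum_nE|M^{-1/2}\zeta_n|^3.\tag{13}$$

The same bound holds for the products in Lemma 2, because $\phi=\int_0^1 1_{\phi>u}\,du$ is an average of indicators of intervals.

## III. Populations with independent pixels

### A. The tempered reconstruction

Let $P=\prod_np_n$. We choose $I=\sum_ni_n(x_n,y_n)$, so that $\Psi=\prod_n\psi_n(x_n)$, with the single-pixel functions

$$e^{i_n(x,y)}=\frac{k^\theta(x,y)}{\int k^\theta(x',y)\,p_n(dx')},\qquad\psi_n(x)=\int e^{i_n(x,y)}\,p_*(dy).\tag{14}$$

For $\theta=1$, $\Psi P$ is the distribution reconstructed in [1] from the whole population $P$. The relative entropy $L=E_QI$ increases with $\theta$. Eq. 12 therefore lowers $\theta$, when necessary, until $L$ no longer exceeds the entropy $\ln A$ of the data set. Define

$$g_n=\theta\Big(\ln k-\int\ln k\;dp_n\Big),\qquad s^2=\sum_n\langle g_n^2\rangle,\qquad\Delta^2=\sum_n\langle(\psi_n-1)^2\rangle.\tag{15}$$

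**Theorem 1.** Let $\theta$ satisfy Eq. 12 with $L=E_QI$. Suppose that there are numbers $\epsilon_n>0$ with

$$\langle e^{|g_n|/\epsilon_n}\rangle\le2,\qquad\max_n\epsilon_n\to0,\qquad\sum_n\epsilon_n^2=O(s^2).\tag{16}$$

Then $\mathbb E|D-d|\to0$. If moreover $\Delta^2=o(\ln A)$, the individual weights satisfy Eq. 9.

The proof occupies the next three subsections.

### B. Expansions for a single pixel

For functions, $O(\cdot)$ will mean a bound in $L^r(p_n\otimes p_*)$ for each fixed $r$, uniformly in $n$. Eq. 16 gives $g_n=O(\epsilon_n)$ and $e^{|g_n|}=O(1)$. Since $\int g_n\,dp_n=0$,

$$0\le g_n-i_n=\ln\int e^{g_n}dp_n\le\int(e^{g_n}-1-g_n)\,dp_n=O(\epsilon_n^2).$$

Using Jensen's inequality for the last bound, we obtain

$$i_n=g_n+O(\epsilon_n^2),\qquad e^{|i_n|}=O(1),\qquad\psi_n=1+O(\epsilon_n),\qquad1/\psi_n=O(1).\tag{17}$$

By the Cauchy–Schwarz inequality, the same bounds hold under $Q$. We have

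$$E_Qi_n=\langle i_ne^{i_n}-e^{i_n}+1\rangle=\tfrac12\langle g_n^2\rangle+O(\epsilon_n^3),\qquad E_Qi_n^2=\langle g_n^2\rangle+O(\epsilon_n^3).$$

As $\sum_n\epsilon_n^3=o(s^2)$, it follows that

$$L\sim s^2/2,\qquad\sum_nE_Qi_n^2\sim s^2,\qquad s^2\le(2+o(1))\ln A.\tag{18}$$

### C. Verification of the three conditions

We first prove (a) in general, and (b) when $\Delta^2=o(\ln A)$. Since the $y$-marginal of $Q$ is $P_*$, the variable in (a) is $\kappa^{-1}E_Q[\phi_\tau|y]$.

*Case $s^2\le\ln A$.* Eqs 12 and 18 force $\theta=1$. By Chebyshev's inequality, $I-\ln A\to-\infty$ in $Q$-probability. Thus (a) and (b) hold with $\kappa=1$.

*Case $s^2>\ln A$.* Take $\kappa$ from Lemma 2. Let $\mathcal F$ stand for no conditioning, conditioning on $y$, or conditioning on $x$. In each case the $i_n$ are conditionally independent under $Q$, and the variables $b_n=E_Q[i_n|\mathcal F]$ are independent.

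In the first two cases $b_n=O(\epsilon_n^2)$, because $i_ne^{i_n}=g_n+O(\epsilon_n^2)$. In the third case,

$$b_n=\frac1{\psi_n}\int i_ne^{i_n}dp_*=\frac{\psi_n-1+O(\epsilon_n^2)}{\psi_n}=\psi_n-1+O(\epsilon_n^2).$$

Therefore $\sum_nE_Qb_n^2=o(s^2)$, where the hypothesis on $\Delta$ is used only in the third case. The following estimates then hold in $Q$-probability.

- The conditional mean $\sum_nb_n$ of $I$ is $L+o(s)$.
- The conditional variance $\sum_nE_Q[i_n^2|\mathcal F]-\sum_nb_n^2$ is $s^2(1+o(1))$. Indeed, the first sum has a mean equivalent to $s^2$ and a variance $O(\sum_n\epsilon_n^4)=o(s^2)$.
- The sum of the conditional centered third absolute moments is $o(s^2)$, since its mean is $O(\sum_n\epsilon_n^3)$.

The error in Eq. 13 is consequently $o(1/s)=o(\kappa)$, and Lemma 2 gives $\kappa^{-1}E_Q[\phi_\tau|\mathcal F]\to1$ in probability. Conditioning on $x$, this is (b). Conditioning on $y$, this is (a) in probability. The unconditioned case gives the convergence of the mean, which upgrades (a) to $L^1$.

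For (c), write $U=\prod_n(1+U_n)$ with

$$U_n(y,y')=\int(e^{i_n(x,y)}-1)(e^{i_n(x,y')}-1)\,p_n(dx).$$

Here $\langle U_n\rangle=\langle(\psi_n-1)^2\rangle$ and $\langle U_n^2\rangle=O(\epsilon_n^4)$. If $\Delta^2=o(\ln A)$, then

$$\langle U^2\rangle\le e^{2\Delta^2+o(s^2)}=A^{o(1)}.$$

Since $\kappa\ge c/\sqrt{\ln A}$, condition (c) holds. Lemma 1 and Eq. 11 prove the theorem when $\Delta^2=o(\ln A)$.

### D. The strongly biased case

It remains to treat $\Delta^2\ge c\ln A$. The inequality $\sqrt{1+u}\le1+u/2-u^2/8+|u|^3$, valid for $u\ge-1$, gives

$$1-d\le\langle\sqrt\Psi\rangle\le\exp\Big(-\frac{\Delta^2}8+\sum_n\langle|\psi_n-1|^3\rangle\Big).\tag{19}$$

The last sum is $o(\ln A)$. Thus $d\to1$, and both $P(\Psi>1)$ and $Q(\Psi\le1)$ are eventually at most $\langle\sqrt\Psi\rangle\le A^{-c/9}$.

If the selected image has $\Psi\le1$, then either no $V_a$ exceeds $v_\tau$, or some image with $\Psi\le1$ exceeds it. Condition (a), which required no hypothesis on $\Delta$, yields

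$$\mathbb E\sum_a\pi_a1_{\Psi(X^a)\le1}\le\big\langle(1-r_\tau/A)^A\big\rangle+\frac\tau\kappa Q(\Psi\le1)\to e^{-\tau}.$$

Since $\tau$ is arbitrary, asymptotically all the weight is carried by the vanishing fraction of images with $\Psi>1$. Hence $\mathbb ED\to1$, and Theorem 1 is proved. ∎

### E. Gaussian profile of the error

Suppose in addition that $\sum_n\langle|\psi_n-1|^3\rangle=o(1+\Delta^2)$. Then

$$\mathbb E\,\big|D-\operatorname{erf}(\Delta/\sqrt8)\big|\to0.\tag{20}$$

If $\Delta\to\infty$, this follows from Eq. 19. If $\Delta\to\Delta_\infty<\infty$, Lyapunov's condition shows that, under $P$, $\sum_n(\psi_n-1)$ converges in law to $\mathcal N(0,\Delta_\infty^2)$, while $\sum_n(\psi_n-1)^2\to\Delta_\infty^2$ and $\sum_n|\psi_n-1|^3\to0$ in probability. So $\ln\Psi$ converges to $\mathcal N(-\Delta_\infty^2/2,\Delta_\infty^2)$, and $d=\langle(1-\Psi)_+\rangle\to\operatorname{erf}(\Delta_\infty/\sqrt8)$.

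In all our applications, $g_n$ is a number $\varepsilon\propto\theta$ times a function with a uniformly bounded exponential moment and a second moment bounded below. Then $L$ is continuous for small $\varepsilon$, and section III B gives $L\sim s^2/2\asymp N\varepsilon^2$ as $\varepsilon\to0$. Whenever $\ln A=o(N)$, Eq. 12 thus has a solution with $\varepsilon^2=O(\ln A/N)$, and Eq. 16 holds with $\epsilon_n=C\varepsilon$.

### F. Identical pixels: expression in terms of the first left eigenvector

Let $p_n=p$ be fixed, and let $m$ and $\sigma^2>0$ be the mean and the variance of $l_1$ under $p$. Assume that $h_t=\rho^{-1}\ln k$ satisfies

$$\langle e^{c|h_t|}\rangle\le2\ \text{ for large }t,\qquad h_t(x,y)\underset{t\to\infty}{\longrightarrow}l_1(x)l_1(y).\tag{21}$$

By Eq. 3, this holds for every irreducible finite-state dynamics with detailed balance and a non-degenerate $e_1$. For $t\to\infty$ and $\ln A=o(N)$, we have $s^2\sim N\sigma^2\theta^2\rho^2$, and so

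$$\theta\sim\min\Big(1,\frac1{\sigma\rho}\sqrt{\frac{2\ln A}N}\Big).$$

To compute $\psi$, put $a=k^\theta-1$ and $\bar a=\int a\,dp$. In each $L^r$, Taylor's formula gives $a=\theta\rho\,[\,l_1(x)l_1(y)+o(1)]$, together with

$$a=\theta(k-1)-\tfrac12\theta(1-\theta)\rho^2h_t^2+O(\theta\rho^3),\qquad e^{i}-1=(a-\bar a)(1-\bar a)+O(\theta^3\rho^3).$$

Integrating over $y$, with $\int(k-1)\,dp_*=0$, we find

$$\psi(x)=1-\theta\,e^{-2te_1}\Big[\theta m\big(l_1(x)-m\big)+\frac{1-\theta}2\big(l_1^2(x)-m^2-\sigma^2\big)+o(1)\Big].\tag{22}$$

For $\theta=1$ this has the form of Eq. 1. For $\theta\to0$ the term in $l_1^2$ dominates, unless $l_1^2$ is constant.

Suppose that $m\neq0$ and that $l_1$ takes at least three values on the support of $p$. Then $1,l_1,l_1^2$ are linearly independent, so the $L^2$ norm of the bracket is bounded below uniformly in $\theta$. Eq. 20 applies, with

$$\Delta\asymp\min\big(\rho\sqrt{\ln A},\ \rho^2\sqrt N\big),\qquad t_{eq}=\frac1{2e_1}\ln\min\big(\ln A,\sqrt N\big)+O(1).\tag{23}$$

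## IV. Populations with weakly correlated pixels

### A. Setting and result

We now consider either the spin-flip dynamics, where $x_n,y_n=\pm1$, $p_*$ is uniform and $k=1+\rho x_ny_n$, or the Ornstein–Uhlenbeck dynamics, in units where $p_*=\mathcal N(0,1)$. In both cases

$$\ln K(x,y)=\beta\Big(x\cdot y-\frac\rho2|x|^2\Big)+\text{function of }y,\tag{24}$$

with $\beta=\operatorname{artanh}\rho$ and $\beta=\rho/(1-\rho^2)$ respectively.

Write $z=x-\langle x\rangle$, $z'=x'-\langle x\rangle$ and $R^2=\langle|z|^2\rangle$. We call $P$ *weakly correlated* if $R^2\asymp N$ and, for every fixed $\mu>0$,

$$\limsup_{N\to\infty}\big\langle e^{\mu|\xi|/\sqrt N}\big\rangle<\infty\quad\text{for each of}\quad\xi=|x|^2-\langle|x|^2\rangle,\quad|z|^2-R^2,\quad z\cdot z'.\tag{25}$$

**Theorem 2.** Let $P$ be weakly correlated and $\ln A=o(\sqrt N)$. For the spin-flip dynamics, $\sup_{t>0}\mathbb ED(t)\to0$. For the Ornstein–Uhlenbeck dynamics with $\rho\sqrt{\ln A}=O(1)$,

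$$\mathbb E\sum_a\Big|\pi_a-\frac{e^{-\nu|X^a|^2}}{A\,\langle e^{-\nu|x|^2}\rangle}\Big|\to0,\qquad\nu=\frac\rho R\sqrt{\frac{\ln A}2}.\tag{26}$$

### B. Choice of the tilted measure and condition (c)

Set $\varepsilon=\min(\beta,\sqrt{2\ln A}/R)$, $\theta=\varepsilon/\beta$, $s=\varepsilon R$ and $L=s^2/2$. Then Eq. 12 holds and $\varepsilon^2\sqrt N\to0$.

Let $\Lambda(u)=\ln\int e^{u\cdot y}P_*(dy)$. For Gaussian noise, $\Lambda(u)=|u|^2/2$. For spins, the same formula holds at $u=\varepsilon z$ and $u=\varepsilon(z+z')$ with an error $O(N\varepsilon^4)=o(1)$. We choose $\Gamma$ in Eq. 5 so that

$$I=\ln\Psi(x)+\varepsilon z\cdot y-\Lambda(\varepsilon z),\qquad\Psi(x)\propto\exp\Big(\Lambda(\varepsilon z)-\frac{\varepsilon\rho}2|x|^2\Big).$$

For spins, $|x|^2$ is constant. For Gaussian noise, $\nu=O(N^{-1/2})$. If $\theta<1$, then $\varepsilon\rho/2=\nu$. If $\theta=1$, then $\rho\le\varepsilon$, and both $\varepsilon\rho/2$ and $\nu$ are $o(N^{-1/2})$.

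By Eq. 25, $\Psi$ and $1/\Psi$ are therefore bounded in each $L^r(P)$, and $\Psi-e^{-\nu|x|^2}/\langle e^{-\nu|x|^2}\rangle\to0$ in $L^1(P)$. It thus suffices to check Lemma 1.

Again by Eq. 25, the kernel

$$T(x,x')=\int e^{I(x,y)+I(x',y)}P_*(dy)=\Psi(x)\Psi(x')\,e^{\varepsilon^2z\cdot z'+o(1)}\tag{27}$$

satisfies $\langle T\rangle\to1$ and $\langle T^2\rangle=O(1)$. Fubini's theorem gives $\langle U^2\rangle=\langle T^2\rangle$. So (c) holds for any $\kappa\ge c/\sqrt{\ln A}$.

### C. Conditions (a) and (b)

Let $E_u$ denote the average over $y$ with the product law $e^{u\cdot y-\Lambda(u)}P_*(dy)$, and let $Y$ be the variable in (a). Then

$$E_Q[\phi_\tau|x]=E_{\varepsilon z}\phi_\tau,\qquad\langle Y^2\rangle=\kappa^{-2}\big\langle T(x,x')\,E_{\varepsilon(z+z')}[\phi_\tau(x,y)\phi_\tau(x',y)]\big\rangle .$$

Condition (b) implies $\langle Y\rangle\ge1-o(1)$. Condition (a) will then follow from $\langle Y^2\rangle\le1+o(1)$.

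Under $E_{\varepsilon z}$, the mean of $I(x,y)$ is $\ln\Psi(x)+\varepsilon^2|z|^2/2$ and its variance is $\varepsilon^2|z|^2$. Under $E_{\varepsilon(z+z')}$, the mean increases by $\varepsilon^2z\cdot z'$, and the covariance of $(I(x,y),I(x',y))$ is $\varepsilon^2$ times the Gram matrix of $(z,z')$. These formulas are exact for Gaussian noise, and have errors $O(N\varepsilon^4)$ for spins.

*Case $s^2\le\ln A$.* Here $\theta=1$, and these formulas show that $I-\ln A\to-\infty$ in $Q$-probability. With $\kappa=1$, we obtain (b) and $\langle Y^2\rangle\le\langle T\rangle\to1$.

*Case $s^2>\ln A$.* Take $\kappa$ from Lemma 2. Call an image, or a pair of images, good if all its variables $\xi$ in Eq. 25 satisfy $|\xi|\le\sqrt{sN}$. The exceptions have probability $O(e^{-\sqrt s})$.

For good images and pairs, the means above are $L+O(\sqrt s)$ and the covariances are $s^2(\mathbb 1+o(1))$. For spins, the error in Eq. 13 is

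$$O(N\varepsilon^3/s^3)=O(N^{-1/2})=o(1/s^2)=o(\kappa^2),$$

and for Gaussian noise there is no error. Lemma 2 with $j=1$ gives (b), since $\Psi$ is bounded in $L^2$. With $j=2$ it gives

$$\langle Y^2\rangle\le(1+o(1))\langle T\rangle+C\kappa^{-2}\langle T^2\rangle^{1/2}e^{-\sqrt s/2}=1+o(1).$$

This proves Theorem 2. ∎

## V. Application to the spin-flip dynamics

### A. Independent spins: threshold at $\ln A\asymp\sqrt N$

Let the spins be independent with a fixed magnetization $0<|m|<1$, and let $\ln A=o(N)$. Here $k^\theta\propto1+rxy$ with $r=\tanh(\theta\beta)$, so the tempered propagator is the propagator at a later time. Since $g_n=\theta\beta(x-m)y$, Theorem 1 applies for all $t>0$, with

$$r^2\sim\min\Big(\rho^2,\frac{2\ln A}{N(1-m^2)}\Big),\qquad\psi(x)=\frac12\sum_{y=\pm1}\frac{1+rxy}{1+rmy}=1-\frac{r^2m(x-m)}{1-r^2m^2}.$$

As $\psi\to1$ uniformly, Eq. 20 holds with

$$\Delta\sim|m|\,\min\Big(\sqrt{N(1-m^2)}\;e^{-2te_1},\ \frac{2\ln A}{\sqrt{N(1-m^2)}}\Big).\tag{28}$$

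The error thus stays on a plateau before it decays. For $\ln A\ll\sqrt N$ the height of the plateau tends to zero, and $t_{eq}=0$ for large $N$. For $\ln A\gg\sqrt N$ it tends to one, and $t_{eq}=\frac{\ln N}{4e_1}+O(1)$.

### B. Example of the one-dimensional Ising population

Consider the toy model of [1], $P(x)\propto\exp(\sum_nJ_nx_{n-1}x_n)$ with $x_0=1$, for arbitrary couplings satisfying $|\tanh J_n|\le q<1$ with $q$ fixed. Then $R^2\ge(1-q^2)N$, and

$$z_n=\tanh(J_n)\,z_{n-1}+\zeta_n,$$

where the $\zeta_n$ are martingale differences with a conditional range of length 2. Solving the recursion gives $u\cdot z=\tilde u\cdot\zeta$ with $|\tilde u|\le|u|/(1-q)$. By Hoeffding's lemma,

$$\langle e^{u\cdot z}\rangle\le\exp\frac{|u|^2}{2(1-q)^2}.$$

Since $|z|^2-R^2=-2\langle x\rangle\cdot z$ and $|z'|\le2\sqrt N$, Eq. 25 holds. For $\ln A=o(\sqrt N)$, Theorem 2 therefore gives $\mathbb ED(t)\to0$ uniformly over all $t>0$.

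## VI. Application to diffusion processes

### A. The three Pearson diffusions with identical independent pixels

Eq. 21, and hence section III F, applies to the three diffusions considered in [1].

(i) For the Jacobi process, it holds for any $p$. The sup norms of the $l_\alpha$ grow polynomially while $e_\alpha$ grows quadratically, so $(k-1)/\rho\to l_1(x)l_1(y)$ uniformly.

(ii) For the Square-Root process, it holds when $p$ has bounded support. With $p_*\propto y^{\mu-1}e^{-y}$, the Hille–Hardy formula reads

$$k=(1-\rho)^{-\mu}\,e^{-\rho(x+y)/(1-\rho)}\,{}_0F_1\Big(;\mu;\frac{\rho xy}{(1-\rho)^2}\Big).$$

Since $0\le\ln{}_0F_1(;\mu;u)\le u/\mu$, it gives $|h_t|\le C(1+x)(1+y)$ for $\rho\le1/2$.

(iii) For the Ornstein–Uhlenbeck process, it holds when $p$ is sub-Gaussian, since $|h_t|\le C(1+x^2+y^2)$ for $\rho\le1/2$.

### B. Ornstein–Uhlenbeck dynamics with correlated pixels

From now on we consider the Ornstein–Uhlenbeck dynamics, for which $e_1=\omega$. Suppose that $\langle|x|^2\rangle=O(N)$, that $R^2\asymp N$, and that centered 1-Lipschitz functions are sub-Gaussian under $P$ with a constant independent of $N$. The last property holds, for instance, under a uniform logarithmic Sobolev inequality. Applying it to $|x|$, to $|z|$ and to linear functions gives Eq. 25, so such populations are weakly correlated.

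For any weakly correlated population and $\ln A=o(\sqrt N)$, Eq. 26 shows that the images of small norm are favored. It gives $\mathbb ED\le C\rho\sqrt{\ln A}+o(1)$ whenever $\rho\sqrt{\ln A}\le1$.

Suppose also that $(|x|^2-\langle|x|^2\rangle)/\sqrt N$ converges in law to $\mathcal N(0,b^2)$ with $b>0$. For $\rho\sqrt{\ln A}=O(1)$, the weights in Eq. 26 are then asymptotically log-normal, and

$$\mathbb E\,\Big|D(t)-\operatorname{erf}\Big(\frac{b\sqrt N}{4R}\,e^{-\omega t}\sqrt{\ln A}\Big)\Big|\to0,\qquad t_{eq}=\frac{\ln\ln A}{2\omega}+O(1).\tag{29}$$

### C. Centered Gaussian populations: non-monotonic dependence on $A$

Let $P=\mathcal N(0,\Sigma)$ with eigenvalues $c\le\lambda_n\le C$. Assume that it is non-white, in the sense that $\sum_n(\lambda_n-1)^2\ge cN$, and let $\ln A=o(N)$. By rotation invariance we may take $\Sigma$ diagonal. With $\varepsilon=\theta\beta$,

$$g_n=\varepsilon\Big[xy-\frac\rho2(x^2-\lambda_n)\Big],\qquad s^2=\varepsilon^2\Big(\operatorname{tr}\Sigma+\frac{\rho^2}2\operatorname{tr}\Sigma^2\Big),$$

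so Theorem 1 applies for all $t>0$.

Put $u=\varepsilon\rho$, which tends to zero, and $\tilde\lambda_n=\lambda_n/(1+u\lambda_n)$. Under $Q$, the law of $x_n$ given $y_n$ is $\mathcal N(\varepsilon\tilde\lambda_ny_n,\tilde\lambda_n)$. Using $\varepsilon(1-\rho^2)=\theta\rho$, we find $\psi_np_n=\mathcal N(0,\lambda_n(1+\eta_n))$, with

$$\eta_n=-\frac{u\lambda_n\,[\,1-\theta+u(\lambda_n-1)]}{(1+u\lambda_n)^2}.$$

Now $\langle(\psi_n-1)^2\rangle=(1-\eta_n^2)^{-1/2}-1$ and $\langle|\psi_n-1|^3\rangle=O(|\eta_n|^3)$. Hence Eq. 20 holds for all $t>0$, with

$$\Delta^2=(1+o(1))\,\frac{u^2}2\sum_n\lambda_n^2\,\big[1-\theta+u(\lambda_n-1)\big]^2.\tag{30}$$

Let $\rho_c=\sqrt{2\ln A/\operatorname{tr}\Sigma}$. Eqs 12, 18 and 30 give three estimates.

- If $\rho\le\rho_c/2$, then $\theta=1$ and $\Delta\asymp\rho^4\sqrt N$.
- If $\rho\ge2\rho_c$, then $\theta\le\frac12+o(1)$ and $\Delta\asymp\rho\sqrt{\ln A}$.
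- For all $\rho$, $\Delta\le C\rho\sqrt{\ln A}$.

Define $\rho_0$ to be $(\ln A)^{-1/2}$, $\rho_c$ or $N^{-1/8}$ in the three respective ranges of Eq. 31 below. For a large constant $M$, these estimates give $\Delta\le C/M$ for all $\rho\le\rho_0/M$. At least one of the values $M\rho_0$ and $4M\rho_0$ lies outside $]\rho_c/2,2\rho_c[$, and there they give $\Delta\ge cM$. Therefore

$$\omega\,t_{eq}=O(1)+\begin{cases}\frac12\ln\ln A&\text{for }\ \ln A\le N^{1/2},\\[3pt]\frac12\ln\dfrac N{\ln A}&\text{for }\ N^{1/2}\le\ln A\le N^{3/4},\\[5pt]\frac18\ln N&\text{for }\ N^{3/4}\le\ln A\ll N.\end{cases}\tag{31}$$

The last line is also the time needed to reconstruct the whole population, which corresponds to $\theta=1$. At leading order, a data set with $\ln A=\sqrt N$ needs twice as long.

### D. Example where a longer noising makes the reconstruction worse

Take $\Sigma=\lambda\mathbb 1$ with fixed $0<\lambda<1$, and $N^{3/4}\ll\ln A\ll N$. The entropy $L$ is jointly continuous in $(\theta,t)$ and strictly increasing in $\theta$, so $\theta$ depends continuously on $t$.

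The bracket in Eq. 30 is positive at $\rho=2\rho_c$ and negative at $\rho=\rho_c/2$. It vanishes at some intermediate time $t_0$, where $\Delta=0$. At the later time $t_1$ defined by $\rho=\rho_c/2$, we have instead $\Delta\asymp(\ln A)^2N^{-3/2}\to\infty$. Thus

$$\mathbb ED(t_0)\to0,\qquad\mathbb ED(t_1)\to1,\qquad0<t_1-t_0\le\frac{\ln4}\omega.\tag{32}$$

## VII. Conclusion

We have computed the error in the weights that the exact backward dynamics gives to many independent training images. For independent pixels satisfying Eq. 16, the size of the data set enters only through the exponent $\theta$ applied to the propagator. When $\theta<1$, a term in $l_1^2$ is added to the linear term found in [1]. This explains the contrast between the two main applications:

(a) For spin flips, $l_1^2$ is constant. Weakly correlated populations with $\ln A\ll\sqrt N$ have a vanishing error at all times, and this threshold is sharp for independent magnetized spins.

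(b) For the Ornstein–Uhlenbeck dynamics, the new term favors the images of small norm. It produces the time $\frac1{2\omega}\ln\ln A$ of Eq. 29 and, for centered Gaussian populations, the non-monotonic behaviors of Eqs 31 and 32.

We have not treated data sets with $\ln A\propto N$, populations that satisfy neither Eq. 16 nor Eq. 25, or backward dynamics that are learned only approximately.
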